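# A classification of the integrators with nonnegative weights that preserve Popov-certified exponential rates

Claude

*Autonomous unpublished manuscript*

Abstract— **We ask which integrators inherit the exponential convergence rate of a continuous-time optimization algorithm. The flows are linear time-invariant systems in feedback with any number of gradient or proximal blocks. They have a rate ρ certified by the circle or Popov criterion, and a Lipschitz bound ν computed in the block scaling of that certificate. For Runge–Kutta, multistep, and general linear methods that are consistent, strongly stable, and have nonnegative weights, one explicit number χ decides the question. If χ ≥ 0, steps of order 1/ν retain any prescribed fraction of the rate on every such flow. This case includes the optimistic gradient and extragradient methods. If χ < 0, steps of order ρ/ν² suffice, and periodic orbits show that this order is sharp over the class. This case includes forward Euler and the Runge–Kutta and multistep methods of order two or higher. Neither step size depends on the conditioning of a Lyapunov matrix. We apply the result to proximal primal-dual flows for nonsmooth composite minimization.**

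## I. Introduction

Many optimization algorithms are first designed as differential equations. Momentum flows, primal-dual flows, and the proximal augmented Lagrangian dynamics [1] all connect a linear system with gradients of convex functions or Moreau envelopes. Their exponential rates are usually certified by a quadratic Lyapunov function, possibly augmented with function values [1], [3]–[5]. If a flow has rate $\rho$ and Lipschitz constant $\nu$, one hopes for an algorithm that needs about $\nu/\rho$ iterations per digit.

Ding, Hu, Dhingra, and Jovanović [2] show how difficult this translation can be. Adapting an argument of [3], they obtain a rate for forward Euler only for steps below about $2\rho/(\rho^2+\nu^2\kappa_p)$, where $\kappa_p$ is the condition number of the Lyapunov matrix. In one of their examples this bound is $5.7\times10^{-16}$. Larger steps require a new analysis of the particular algorithm, which gives no explicit rate.

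Several partial remedies are known. Backward Euler preserves convex Lyapunov functions and contraction [6], but requires an inner solver. Weak discrete gradients [7] transfer the Lyapunov proofs of particular flows, and Runge–Kutta methods accelerate under additional smoothness [8]. The heavy-ball method can cycle [9]; see [10] for recent work on heavy-ball discretizations. The extragradient [11] and optimistic [12] methods approximate backward Euler on monotone problems [13], and extragradient yields acceleration under relative Lipschitzness [14]. In numerical analysis, G-stability and algebraic stability describe when implicit methods preserve contractivity [15], and multipliers were introduced for multistep methods in [16]. To our knowledge, these works do not identify the integrators that preserve all certified rates of the above type.

We give such a classification for time-invariant flows with circle or Popov certificates, and for consistent, strongly stable integrators with nonnegative weights. Our contributions are:

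1) We define the *lead* $\chi$ of an integrator. If $\chi\ge0$, every certified rate is essentially preserved with steps of order $1/\nu$.
2) If $\chi<0$, we prove that the largest safe step over the class is of order exactly $\rho/\nu^2$. Thus, $\kappa_p$ can be removed from the bound in [2], but the factor $\rho/\nu$ cannot.
3) We obtain explicit large-step rates for composite minimization from continuous-time calculations alone.

Section II defines the flows and the integrators. Section III states and proves the classification. Section IV treats composite minimization.

## II. Problem formulation and background

### A. Certified flows

Consider the finite-dimensional system

$$\dot w = F(w) := Aw + B\,\Delta(Cw) + F_0. \tag{1}$$

*Assumption 1:* The map $\Delta$ is block diagonal. Each block is the gradient of a convex function and is $1$-Lipschitz. System (1) has an equilibrium $\bar w$.

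Strong convexity is absorbed into $A$, and other Lipschitz constants into $B$ and $C$. Proximal operators are admissible blocks. Let $G(s)=C(sI-A)^{-1}B$. A *multiplier* is a diagonal matrix that equals a nonnegative multiple of the identity on each block.

*Definition 1:* Flow (1) is *$(\rho,\nu,K)$-certified*, with $\rho>0$, if there are multipliers $D_0,D_1$ with $D_0+D_1\succ0$ such that:

- (C1) $\|\mathrm e^{At}\|\le K\mathrm e^{-\rho t}$ for $t\ge0$.
- (C2) $H(s)+H(s)^*\succeq0$ for $\operatorname{Re}s>-\rho$, where
$$H(s):=D_0+\rho D_1-\big(D_0+(s+2\rho)D_1\big)G(s).$$
- (C3) $\|A\|+\|BS^{-1}\|\,\|SC\|\le\nu$, where $S=(D_0+\nu D_1)^{1/2}$.

Condition (C2) is the Popov criterion with rate $\rho$, and $D_1=0$ gives the circle criterion. By (C3), $F$ is $\nu$-Lipschitz. For a single block, $S$ cancels. Note also that $\rho\le\|A\|\le\nu$.

Let $V$ be a quadratic form with matrix $P\succ0$ plus the $D_1$-weighted Bregman distances of the block potentials. The standard linear matrix inequality that proves $\dot V\le-2\rho V$ requires, for all $w$ and $u$,

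$$2w^TP(Aw+Bu+\rho w)+u^TD_1\big(C(Aw+Bu+2\rho w)-\rho u\big)+u^TD_0(Cw-u)\le0. \tag{2}$$

Setting $u=0$ gives (C1) with $K=\sqrt{\kappa_p}$. Substituting $w=(sI-A)^{-1}Bu$ in the Hermitian extension of (2) gives (C2).

### B. Integrators

An integrator with $p$ stages $W^k=(W^k_1,\dots,W^k_p)$ and step size $\alpha$ computes, for $k\ge1$,

$$\begin{aligned} w^k&=w^{k-1}+\alpha\sum_{i=1}^p b_iF(W_i^k)\\ W^k&=\mathbf 1\otimes w^k+\alpha\sum_{q=0}^{k-1}(\Gamma_q\otimes I)F(W^{k-q})+d^k. \end{aligned} \tag{3}$$

Here $F$ acts on each stage, $\Gamma_q\in\mathbb R^{p\times p}$, and $d^k$ accounts for starting values.

*Assumption 2:* The weights satisfy $b_i\ge0$ and $\sum_ib_i=1$. For a fixed $\vartheta\in(0,1)$, we have $\Gamma_q=O(\vartheta^q)$ and $d^k=O(\vartheta^k)$.

This format includes the following methods.

- A Runge–Kutta method with tableau $(\mathcal A,b)$ has $\Gamma_0=\mathcal A-\mathbf 1b^T$. All other $\Gamma_q$ and all $d^k$ vanish.
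- A consistent, strongly stable linear multistep method has $p=1$, with iterates $W^k$. The $\Gamma_q$ form the impulse response left after the pole at one is subtracted from its transfer function.
- In particular, $\Gamma_0=-1$ and $\Gamma_1=1$ give the optimistic method,
$$W^{k+1}=W^k+\alpha\big(2F(W^k)-F(W^{k-1})\big).$$

## III. Main results

### A. The lead of an integrator

Let $\gamma=\sum_q\Gamma_q\mathbf 1$, so that $W_i^k$ approximates the flow at time $\alpha(k+\gamma_i)$. For a Runge–Kutta method, $\gamma_i+1$ is the usual abscissa. Define

$$h(\tau):=\tau+\sum_ib_i\lceil\gamma_i-\tau\rceil,\qquad \chi:=\min_\tau h(\tau)=\min_i h(\gamma_i). \tag{4}$$

The function $h$ is $1$-periodic and right-continuous. It has slope one and drops by $b_i$ at $\gamma_i+\mathbb Z$. Its mean is

$$\kappa:=b^T\gamma+\tfrac12>\chi .$$

The value $h(\tau)$ is the total quadrature error of the method on a unit step located at $\tau$. Hence, $\chi\ge0$ says that the method never underestimates the integral of an upward step.

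| Integrator | Lead $\chi$ |
|---|---|
| Forward Euler | $-1$ |
| Heun, implicit midpoint | $-1/2$ |
| Classical fourth-order Runge–Kutta | $-1/3$ |
| Backward Euler, optimistic, extragradient | $0$ |

*Theorem 1:* Let Assumption 2 hold and fix $\delta\in(0,1)$. There are constants $c,c'>0$, depending only on $(b,\Gamma,\vartheta)$ and $\delta$, with the following properties.

(i) If $\chi\ge0$ and $0<\alpha\le c/\nu$, then for every $(\rho,\nu,K)$-certified flow satisfying Assumption 1, recursion (3) has a unique solution and

$$\|w^k-\bar w\|\le\frac{c'K^2}{(\alpha\rho)^3}\,\mathrm e^{-(1-\delta)\rho\alpha k}\,E, \tag{5}$$

where $E:=\|w^0-\bar w\|+\sup_k\vartheta^{-k}\|d^k\|$.

(ii) If $\chi<0$, the same conclusion holds for $0<\alpha\le c\rho/\nu^2$.

(iii) If $\chi<0$ and $c'\rho/\nu^2\le\alpha\le1/\nu$, there is a $(\rho,\nu,1)$-certified flow in $\mathbb R^2$, with one block, on which (3) has a nonconstant periodic solution for suitable starting values. For Runge–Kutta methods, this solution has $d^k=0$.

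*Remark 1:* With $\alpha=c/\nu$, part (i) gives relative accuracy $\epsilon$ in $O\big(\frac\nu\rho\log\frac{K\nu}{\rho\epsilon}\big)$ iterations. The optimistic method achieves this with one evaluation of $F$ per iteration. The constants do not depend on the dimension or the number of blocks. We do not compute their numerical values.

*Remark 2:* Runge–Kutta and multistep methods of order at least two have $\kappa=0$, and therefore $\chi<0$. Damping of linear oscillations, which corresponds to $\kappa>0$, is not sufficient either. Extragradient with extrapolation step $a\alpha$ has $\kappa=a-\frac12$ but $\chi=a-1$.

*Remark 3:* Part (iii) concerns the whole class. A particular flow may tolerate larger Euler steps, as in [2, Theorem 3]. Negative weights, time-varying flows, and general Zames–Falb certificates are not covered.

In Sections III-B to III-D we use the following normalization. Translate so that $\bar w=0$, $\Delta(0)=0$, and $F_0=0$. Rescale time so that $\nu=1$. Replace $(B,C,\Delta)$ by $(BS^{-1},SC,S\Delta(S^{-1}\cdot))$, which preserves Assumption 1 and replaces $H$ by $S^{-1}HS^{-1}$. After multiplying the state by a scalar, we have

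$$D_0+D_1=I,\qquad \rho,\ \|A\|,\ \|B\|,\ \|C\|\le1 .$$

The symbols $c$, $c'$, $O(\cdot)$, $\lesssim$, and $\asymp$ involve only the integrator and $\delta$.

### B. A margin inside the half-plane

Condition (C2) is not strict. We first show that it contains a margin that does not depend on $K$.

*Lemma 2:* If $\sigma:=\operatorname{Re}s+\rho>0$, then for all complex $u$,

$$\operatorname{Re}\langle u,H(s)u\rangle+\sigma\langle u,D_1u\rangle\ \ge\ c\min(\sigma,1)\big(\|u\|+\|H(s)u\|\big)^2. \tag{6}$$

Moreover, $H(s)=O(1)$ for $|s|\ge2$, and $H'(s)=O(|s|^{-2})$ for $|s|\ge4$.

*Proof:* For $|s|>1$ we have $\|G(s)\|\le1/(|s|-1)$. Thus, $H$ is a bounded analytic function of $1/s$ for $|s|\ge2$, which proves the last two claims.

The left side of (6) is $\operatorname{Re}\langle u,N(s)u\rangle$ with $N(s)=H(s)+(s+\rho)D_1$. This is a nonnegative harmonic function on $\operatorname{Re}s>-\rho$. Put $\sigma_*=\max(\sigma,32)$ and $s_*=s+\sigma_*-\sigma$. The number $X=\langle u,(D_0+\sigma_*D_1)u\rangle$ dominates both $\|u\|^2$ and $32\|D_1u\|^2$. Therefore,

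$$\operatorname{Re}\langle u,N(s_*)u\rangle\ge X-\tfrac1{30}\|u\|^2-2\|D_1u\|\|u\|\ge\tfrac12\|u\|^2 .$$

Harnack's inequality in the half-plane gives

$$\operatorname{Re}\langle u,N(s)u\rangle\ge\frac{\sigma}{2\sigma_*}\|u\|^2 .$$

This proves (6) for $|s|\ge2$. It also shows that $N^{-1}$ is analytic, with positive Hermitian part, on the half-plane.

If $|s|\le2$, then $N(s_*)=O(1)$, so the Hermitian part of $N(s_*)^{-1}$ is at least $cI$. Harnack's inequality for $N^{-1}$ gives $\operatorname{Re}\langle u,N(s)u\rangle\gtrsim\sigma\|N(s)u\|^2$. Since $\|H(s)u\|\le\|N(s)u\|+3\|u\|$, (6) follows. ∎

### C. Discrete-time multipliers

Index the stages by nodes $n=(k,i)$, $k\in\mathbb Z$, with times $t_n=k+\gamma_i$. Signals are zero for $k\le0$. Let $\varepsilon=(1-\delta)\rho\alpha$, and let $\ell_\varepsilon$ be the space with squared norm $\sum_n\mathrm e^{2\varepsilon t_n}\|u_n\|^2$. The transform $\hat u_i(z)=\sum_ku_{(k,i)}\mathrm e^{-z(k+\gamma_i)}$ satisfies Parseval's identity on

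$$\Sigma=\{z=-\varepsilon+\mathrm j\theta:\ |\theta|\le\pi\}.$$

As in convolution quadrature [17], the integrator is described by a matrix symbol,

$$\Lambda_0(z)=\frac{\mathbf 1b^T}{1-\mathrm e^{-z}}+\sum_q\Gamma_q\mathrm e^{-qz},\qquad \Lambda=\Theta^{-1}\Lambda_0\Theta,\qquad\Theta=\operatorname{diag}(\mathrm e^{z\gamma_i}).$$

*Lemma 3:* Near $z=0$ we have $\Lambda=rl^T/(\alpha s)+\Lambda_\perp$, where $r,l,s,\Lambda_\perp$ are analytic, $l^Tr=1$, $\Lambda_\perp r=0$, $l^T\Lambda_\perp=0$, and

$$r=\mathbf 1+O(z^2),\qquad l=b+O(z),\qquad \alpha s=z-\kappa z^2+O(z^3). \tag{7}$$

*Proof:* The matrix $z\Lambda$ is analytic and equals $\mathbf 1b^T$ at zero. Its simple eigenvalue near one has an analytic spectral projector $rl^T$, which we normalize by $l^T\mathbf 1=1$. The complementary part of $z\Lambda$ vanishes at zero, so $\Lambda_\perp$ is analytic. Direct expansion gives

$$z\Lambda\mathbf 1=(1+\kappa z)\mathbf 1+O(z^2).$$

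Applying $I-rl^T$ yields $\mathbf 1-r=O(z^2)$. Applying $l^T$ shows that the eigenvalue $z/(\alpha s)$ equals $1+\kappa z+O(z^2)$. ∎

The lead enters through the next lemma. Let $\chi_-=\max(-\chi,0)$.

*Lemma 4:* There are fluxes $J_{nn'}\ge0$ of finite range, invariant under shifts of $k$ and with connected support graph, such that for every node $n=(k,i)$,

$$\sum_{n'}J_{nn'}=\sum_{n'}J_{n'n},\qquad\sum_{n'}J_{nn'}(t_n-t_{n'})=b_i, \tag{8a}$$

and

$$\sum_{n:\,k=0}\ \sum_{n'}J_{nn'}(t_n-t_{n'})^2=2(\kappa+\chi_-). \tag{8b}$$

*Proof:* Put $\tilde h=h+\chi_-\ge0$. For consecutive distinct node times $\tau<\tau'$, send flux $\tilde h(\tau+)/(\tau'-\tau)$ from $\tau$ to $\tau'$. Send flux $\tilde h(\tau'-)/(\tau'-\tau)$ from $\tau'$ to $\tau$.

Since $\tilde h$ has slope one, the net backward flux across each gap is one. Thus, inflow equals outflow at each time. The first moment at $\tau$ is $\tilde h(\tau-)-\tilde h(\tau+)$, which is the total weight of the nodes at that time. The second moment of a gap is

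$$(\tau'-\tau)\big(\tilde h(\tau+)+\tilde h(\tau'-)\big)=2\int_\tau^{\tau'}\tilde h .$$

Summing over one period gives (8b).

If several nodes share a time, split the incoming and outgoing fluxes among them in proportion to $b_i$, or equally if all these weights vanish. Finally, add unit flux in both directions between any two such nodes. This makes the graph connected without affecting (8). ∎

We now build periodic multipliers of the doubly hyperdominant type [18], with exponential weights as in [19]. Fix a small $z_0>0$. For $|z|\le z_0$, decompose $u\in\mathbb C^p$ as $u=ru_0+u_\perp$ with $u_0=l^Tu$. Set

$$[u]:=|z||u_0|+\|u_\perp\|,\qquad\hat\sigma:=\rho+|z|^2/\alpha,\qquad\zeta:=|z|^2+\chi_-|z|+\varepsilon .$$

*Lemma 5:* For small $\alpha$, there are uniformly bounded $p\times p$ matrices $Q_0(z),Q_1(z)$ on $\Sigma$ with the following properties. The constants do not depend on the small number $z_0$.

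(a) Let $\varphi$ be convex with $1$-Lipschitz gradient and $\nabla\varphi(0)=0$. If $\xi\in\ell_\varepsilon$ and $u_n=\nabla\varphi(\xi_n)$, then

$$\int_{-\pi}^{\pi}\operatorname{Re}\langle\hat u,Q_m(\hat\xi-\hat u)\rangle\,\mathrm d\theta\ge0,\qquad m=0,1.$$

(b) $\operatorname{Re}\langle u,Q_mu\rangle\ge(c|z|^2-c'\varepsilon)\|u\|^2$ for $m=0,1$.

(c) For $|z|\le z_0$ and all $u,\xi\in\mathbb C^p$,

$$\langle u,Q_0u\rangle\ge(1-c'|z|^2)|u_0|^2+c\|u_\perp\|^2 \tag{9a}$$

$$\operatorname{Re}\langle u,Q_1u\rangle\ge\alpha(\rho+c\hat\sigma)|u_0|^2+c\|u_\perp\|^2 \tag{9b}$$

$$\langle u,Q_0\xi\rangle=\langle u_0,\xi_0\rangle+O([u][\xi]) \tag{9c}$$

$$\langle u,Q_1\xi\rangle=\alpha(s+2\rho)\langle u_0,\xi_0\rangle+O\big(\zeta|z||u_0||\xi_0|+|z|^2\|u_\perp\||\xi_0|+[u]\|\xi_\perp\|\big). \tag{9d}$$

*Proof:* We construct the multipliers first and then estimate them.

*Construction and property (a)*

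Up to a constant, $\varphi$ is the Moreau envelope of a closed convex function $\psi\ge0$ with $\psi(0)=0$. With $v_n=\xi_n-u_n$, we have $u_n\in\partial\psi(v_n)$. Monotonicity gives

$$\sum_n\mathrm e^{2\varepsilon t_n}\Big(b_i\langle u_n,v_n\rangle+\sum_{n'}J_{nn'}\langle u_n-u_{n'},v_n-v_{n'}\rangle\Big)\ge0 .$$

The symbol of this form is $Q_0=\operatorname{diag}(b)+R^*R$. Here $Ru$ has the entries

$$J_{nn'}^{1/2}\big(u_i-\mathrm e^{z(t_{n'}-t_n)}u_{i'}\big),\qquad n=(0,i),\quad n'=(k',i').$$

Let $Q_1$ be the symbol of

$$\sum_n\mathrm e^{2\varepsilon t_n}\Big(2\rho\alpha b_i\langle u_n,v_n\rangle+\sum_{n'}(J_{nn'}+J'_{nn'})\langle u_n,v_n-v_{n'}\rangle\Big), \tag{10}$$

where $J'\ge0$ is chosen as follows. Write $\psi_n=\psi(v_n)$, and bound (10) from below using

$$\langle u_n,v_n\rangle\ge\psi_n\ge0,\qquad\langle u_n,v_n-v_{n'}\rangle\ge\psi_n-\psi_{n'}.$$

All resulting sums converge absolutely. Without $J'$, the coefficient of $\psi_n$ is $\mathrm e^{2\varepsilon t_n}(2\rho\alpha b_i-\pi_i)$, where, by (8a),

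$$\pi_i=\sum_{n'}J_{n'n}\big(\mathrm e^{2\varepsilon(t_{n'}-t_n)}-1\big)=O(\varepsilon),\qquad\sum_i\pi_i=2\varepsilon+O(\varepsilon^2).$$

The coefficients in step $k$ therefore sum to $\mathrm e^{2\varepsilon k}(2\delta\rho\alpha+O(\varepsilon^2))\ge0$. A flux $J'_{nn'}$ moves the amount $\mathrm e^{2\varepsilon t_n}J'_{nn'}$ from the coefficient of $\psi_{n'}$ to that of $\psi_n$. Hence, shift-invariant fluxes $J'=O(\varepsilon)$ within each step make every coefficient nonnegative. This proves (a).

*Property (b)*

Join $(0,i)$ to $(1,i)$ and to $(0,1)$ by paths in the support graph. This bounds $|\mathrm e^z-1||u_i|$ and $|\mathrm e^{z\gamma_i}u_i-\mathrm e^{z\gamma_1}u_1|$ by $O(\|Ru\|)$. Since also $R\mathbf 1=O(z)$,

$$\|Ru\|\asymp|z|\|u\|+\operatorname{dist}(u,\mathbb C\mathbf 1). \tag{11}$$

Completing squares and using (8a) gives

$$\operatorname{Re}\langle u,Q_1u\rangle=\tfrac12\|Ru\|^2+\sum_i\big(2\rho\alpha b_i-\tfrac12\pi_i\big)|u_i|^2+O(\varepsilon\|u\|\|Ru\|), \tag{12}$$

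where the last term comes from $J'$. Property (b) follows from (11), (12), and $Q_0\succeq R^*R$.

*Property (c)*

For $|z|\le z_0$, (7) and (11) give

$$\|Ru\|\asymp[u],\qquad u=\mathbf 1u_0+O([u]),\qquad b^Tu_\perp=O(|z|\|u_\perp\|).$$

Expanding $\langle u,\operatorname{diag}(b)\xi\rangle$ now proves (9c). Inequality (9a) follows from $\langle u,Q_0u\rangle\ge|b^Tu|^2+\|Ru\|^2$ and $b^Tu=u_0+O(|z|[u])$.

The middle sum in (12) equals

$$\big((1+\delta)\rho\alpha+O(\varepsilon^2)\big)|u_0|^2+O(\varepsilon\|u\|[u]).$$

By Young's inequality, (12) is at least $\frac14\|Ru\|^2+(1+\frac\delta2)\rho\alpha|u_0|^2$ for small $\alpha$. This proves (9b).

Finally, (8) and $\varepsilon\le|z|$ give

$$Q_1\mathbf 1=(z+2\rho\alpha)b+O(z^2),\qquad\mathbf 1^TQ_1=O(z),$$

$$\mathbf 1^TQ_1\mathbf 1=2\rho\alpha+z-(\kappa+\chi_-)z^2+O(|z|^3+\varepsilon|z|).$$

Comparison with (7) yields $r^*Q_1r=\alpha(s+2\rho)+O(\zeta|z|)$. It also yields $u_\perp^*Q_1r=O(|z|^2\|u_\perp\|)$ and $Q_1^*u=O([u])$. These three estimates prove (9d). ∎

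### D. Step sizes that preserve the rate

*Proof of Theorem 1(i) and (ii):* We choose a large number $s_0\ge8$, then a small $z_0$, and finally the constant $c$ in the step size bound. Thus $\alpha$ is small, and so is $\alpha/\rho$ when $\chi<0$. Each stage equation in (3) is then a contraction and has a unique solution.

The proof has three parts: stability of the linear part, a frequency-domain inequality, and a homotopy argument.

*Stability of the linear part*

Let $\mathcal K=(I-\alpha\Lambda\otimes A)^{-1}(\alpha\Lambda\otimes I)$, and consider $\operatorname{Re}z\ge-\varepsilon$, $|\operatorname{Im}z|\le\pi$. For $|z|\ge z_0$, the matrix $\Lambda_0$ is bounded. Hence the inverse exists, and $\mathcal K=O(\alpha/z_0)$ on this part of $\Sigma$. For $|z|\le z_0$,

$$\mathcal K=rl^T\otimes(sI-A)^{-1}+(I-\alpha\Lambda_\perp\otimes A)^{-1}(\alpha\Lambda_\perp\otimes I). \tag{13}$$

If $|s|\ge2$, the resolvent has norm at most one. If $|s|\le2$, we claim that $\operatorname{Re}s+\rho\ge\delta\rho/2$.

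- For $\chi\ge0$ we have $\kappa>0$, and (7) gives $\alpha\operatorname{Re}s\ge\operatorname{Re}z-c'(\operatorname{Re}z)^2\ge-\varepsilon-c'\varepsilon^2$.
- For $\chi<0$ we use $z=O(\alpha)$ to get $\alpha\operatorname{Re}s\ge-\varepsilon-c'\alpha^2$.

The claim follows in both cases, and (C1) bounds the resolvent by $O(K/\rho)$. Therefore, $\mathcal K$ defines an operator on $\ell_\varepsilon$ that is causal in $k$ and has norm $O(K/\rho)$.

Since $\mathbf 1/(1-\mathrm e^{-z})=\Lambda_0\mathbf 1-\sum_q\Gamma_q\mathbf 1\mathrm e^{-qz}$, the initial state acts as an impulse $w^0/\alpha$ added to $F$, plus a geometrically decaying term. Also, $(I-\alpha\Lambda\otimes A)^{-1}=I+\mathcal K(I\otimes A)$. With $u_n=\Delta(CW_n)$, we obtain

$$W=\mathcal K(I\otimes B)u+W_{\rm f},\qquad\|W_{\rm f}\|_{\ell_\varepsilon}\lesssim\frac{KE}{\alpha\rho}. \tag{14}$$

*The frequency-domain inequality*

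Let $\mathcal G=(I\otimes C)\mathcal K(I\otimes B)$ and $\mathcal M=Q_0\otimes D_0+\alpha^{-1}Q_1\otimes D_1$. We show that, for all complex vectors $u$,

$$\mathcal J:=\operatorname{Re}\langle u,\mathcal M(I-\mathcal G)u\rangle\ \gtrsim\ \rho\|u\|^2,\qquad z\in\Sigma. \tag{15}$$

*1) Case $|z|\ge z_0$.* Here constants may depend on $z_0$. Put $X=\langle u,(D_0+D_1/\alpha)u\rangle$, with the multipliers acting on each stage. Then $\|u\|^2\le X$ and $\|D_1u\|^2\le\alpha X$. Lemma 5(b) gives $\operatorname{Re}\langle u,\mathcal Mu\rangle\gtrsim X$, whereas

$$|\langle u,\mathcal M\mathcal Gu\rangle|\lesssim\alpha\|u\|^2+\|D_1u\|\|u\|\lesssim\sqrt\alpha\,X .$$

This proves (15) for small $\alpha$.

*2) Case $|z|\le z_0$.* Let $\xi=\mathcal Gu$. By (13), $\xi_0=G(s)u_0$ and $\|\xi_\perp\|\lesssim\alpha\|u_\perp\|$. Put

$$Y=\|u_0\|+\|H(s)u_0\|,\qquad X=\langle u_\perp,(D_0+D_1/\alpha)u_\perp\rangle .$$

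The definition of $H$ gives $\|(D_0+(s+2\rho)D_1)\xi_0\|\le Y$. For every $x\ge0$ we have $|z/\alpha+2\rho+x|^2\ge|z/\alpha|^2+x^2$, because $\operatorname{Re}z\ge-\rho\alpha$. Since $s=(z/\alpha)(1+O(z))$, it follows block by block that

$$\|D_0\xi_0\|+(|z|/\alpha)\|D_1\xi_0\|\lesssim Y .$$

Apply (9) to each coordinate and sum with the weights $D_0$ and $D_1/\alpha$. The leading terms combine into $\operatorname{Re}\langle u_0,H(s)u_0\rangle$. By the Cauchy–Schwarz inequality, the errors total

$$O\big(\zeta Y^2+|z|Y\sqrt X+\sqrt\alpha\,X\big).$$

Young's inequality then gives

$$\mathcal J\ge\operatorname{Re}\langle u_0,H(s)u_0\rangle+c\hat\sigma\langle u_0,D_1u_0\rangle+cX-c'\zeta Y^2 . \tag{16}$$

We claim that the sum of the first two terms in (16) is $\gtrsim\min(\hat\sigma,1)Y^2$, with a constant independent of $s_0$ and $z_0$. By (7),

$$\sigma=\operatorname{Re}s+\rho=\delta\rho+\kappa|z|^2/\alpha+O\big((\varepsilon^2+|z|^3)/\alpha\big).$$

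Suppose first that $|s|\le s_0$. Then $\sigma\asymp\hat\sigma$. For $\chi\ge0$ this holds because $\kappa>0$. For $\chi<0$ it holds because $|z|^2/\alpha\lesssim\alpha s_0^2$ is much smaller than $\rho$. The claim follows from (6), since both terms on the left of (6) are nonnegative.

Suppose next that $|s|\ge s_0$. Apply (6) at $s'=s+\hat\sigma-\sigma$. We have $|s'-s|\lesssim\hat\sigma\lesssim1+z_0|s|$, so $|s'-s|\le|s|/2$. Lemma 2 gives $Y\lesssim\|u_0\|$ and

$$\|H(s)-H(s')\|\lesssim\hat\sigma/|s|^2\lesssim(s_0^{-2}+\alpha)\min(\hat\sigma,1).$$

This error is absorbed when $s_0$ is large and $\alpha$ is small, which proves the claim.

Finally, $\zeta\lesssim z_0$ and

$$\zeta\le\big(2\alpha+\chi_-\sqrt{\alpha/\rho}\,\big)\hat\sigma .$$

Under either step size condition, $\zeta$ is therefore an arbitrarily small multiple of $\min(\hat\sigma,1)$. The last term in (16) is absorbed. Since $\min(\hat\sigma,1)\ge\rho$, (15) follows.

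*The homotopy argument*

We follow [20]. For $\lambda\in[0,1]$ and $\xi_{\rm f}\in\ell_\varepsilon$, consider

$$\xi=\mathcal Gu+\xi_{\rm f},\qquad u=\lambda\Delta(\xi).$$

The direct feedthrough of $\mathcal G$ is $O(\alpha)$, so this loop has a unique causal solution. If $\xi\in\ell_\varepsilon$, Lemma 5(a) and (15) give

$$0\le\langle u,\mathcal M(\xi-u)\rangle_{\ell_\varepsilon}\le-c\rho\|u\|^2_{\ell_\varepsilon}+\frac{c'}{\alpha}\|u\|_{\ell_\varepsilon}\|\xi_{\rm f}\|_{\ell_\varepsilon}.$$

Hence,

$$\|u\|_{\ell_\varepsilon}\lesssim\|\xi_{\rm f}\|_{\ell_\varepsilon}/(\alpha\rho), \tag{17}$$

and $\|\xi\|_{\ell_\varepsilon}\le\beta\|\xi_{\rm f}\|_{\ell_\varepsilon}$ for some $\beta$ independent of $\lambda$.

At $\lambda=0$, all solutions lie in $\ell_\varepsilon$. Suppose this holds at some $\lambda$. By causality, the gain bound $\beta$ then also holds for norms truncated in $k$. A solution at $\lambda'$ is a solution at $\lambda$ with input $\xi_{\rm f}+(\lambda'-\lambda)\mathcal G\Delta(\xi)$. If $|\lambda'-\lambda|\beta\|\mathcal G\|\le\frac12$, its truncated norms are at most $2\beta\|\xi_{\rm f}\|_{\ell_\varepsilon}$. Finitely many such steps reach $\lambda=1$.

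Now use (17) with $\xi_{\rm f}=(I\otimes C)W_{\rm f}$. By (14), $\|W\|_{\ell_\varepsilon}\lesssim K^2E/(\alpha^2\rho^3)$. The second equation in (3) transfers this bound to $w$. Since $\alpha\le1$, we obtain (5). ∎

### E. Periodic orbits when the lead is negative

The construction adapts the polygonal cycles used for the heavy-ball method in [9]. We place the kinks of the nonlinearity where the quadrature error $h$ is negative.

*Proof of Theorem 1(iii):* Rescale time so that $\nu=2$ and $\alpha\le1/2$. By right-continuity, there is a $\tau$, not congruent to any $\gamma_i$ modulo one, with $h(\tau)<0$. Fix $\lambda\in(0,1)$ with $(1-\lambda)h(\tau)+\lambda\kappa<0$. Define

$$\phi_i=\tau+\lceil\gamma_i-\tau\rceil-\tfrac12-\gamma_i .$$

Then $|\phi_i|<\frac12$ and $b^T\phi=h(\tau)-\kappa$.

Let $\omega_0>0$ be a small constant. Choose an integer $N$ such that $\theta=2\pi/N$ satisfies $\omega:=\theta/\alpha\in[\omega_0/2,\omega_0]$. Identify $\mathbb R^2$ with $\mathbb C$. Let $\Delta$ be the projection onto the regular polygon with vertices

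$$(1-\lambda)\,\omega\,\mathrm e^{\mathrm j\theta(\tau+k-1/2)},\qquad k\in\mathbb Z .$$

This map is the $1$-Lipschitz gradient of a convex function, and $\Delta(0)=0$.

*The flow*

Apply Lemma 3 at $z=\mathrm j\theta$, and let $u_i=(1-\lambda)\omega\,\mathrm e^{\mathrm j\theta\phi_i}$. By (7),

$$u_0=(1-\lambda)\omega\big(1+\mathrm j\theta(h(\tau)-\kappa)+O(\theta^2)\big),\qquad u_\perp=O(\omega\theta),$$

and $s=\omega(\mathrm j+\kappa\theta+O(\theta^2))$. Consider $\dot w=Aw+\mathrm j\Delta(w)$ with

$$A:=s-\mathrm ju_0=\omega\Big(\mathrm j\lambda+\theta\big((1-\lambda)h(\tau)+\lambda\kappa\big)+O(\theta^2)\Big).$$

For small $\omega_0$, we have $|A|\le1$ and $A=\mathrm jm-2\rho_0$, where $m>0$ and $\rho_0\gtrsim\alpha\omega_0^2$. The hypothesis on $\alpha$, with $c'$ large, ensures $\rho\le\rho_0$.

Take $P=\frac m2I$, $D_1=I$, and $D_0=2(\rho_0-\rho)I$. The left side of (2) equals $-(2\rho_0-\rho)(m|w|^2+|u|^2)$. Hence, the flow is $(\rho,2,1)$-certified.

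*The orbit*

By the choice of $A$, the linear equation $\xi=\alpha\Lambda(z)(A\xi+\mathrm ju)$ has a solution with $\xi_0=1$ and $\xi_\perp=O(\alpha\omega\theta)$. Put

$$W_n=\xi_i\mathrm e^{\mathrm j\theta t_n},\qquad U_n=u_i\mathrm e^{\mathrm j\theta t_n}.$$

Each $U_n$ is a vertex of the polygon. Moreover,

$$\xi_i-u_i=1-(1-\lambda)\omega+O(\omega\theta).$$

The angle between $W_n-U_n$ and $U_n$ is therefore at most $\theta(|\phi_i|+O(\omega))$, which is less than $\theta/2$ for small $\omega_0$. Thus, $W_n-U_n$ lies in the normal cone at $U_n$, and $\Delta(W_n)=U_n$.

With $w^k=\alpha\sum_ib_iF(W_i^k)/(1-\mathrm e^{-\mathrm j\theta})$, these $N$-periodic sequences satisfy (3) for

$$d^k=\alpha\sum_{q\ge k}\Gamma_qF(W^{k-q})=O(\vartheta^k).$$

This term vanishes for Runge–Kutta methods. Finally, $|w^k|=1+O(\omega)$ and $w^{k+1}=\mathrm e^{\mathrm j\theta}w^k$, so the orbit is nonconstant. ∎

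## IV. Application to nonsmooth composite minimization

Consider the problem studied in [1], [2],

$$\underset{x}{\text{minimize}}\quad f(x)+g(Tx). \tag{18}$$

Here $f$ is $m_f$-strongly convex with $L_f$-Lipschitz gradient, and $g$ is proper, closed, and convex. The eigenvalues of $TT^T$ lie in $[\lambda_{\min},\lambda_{\max}]$ with $\lambda_{\min}>0$. We write $M_{\mu g}$ for the Moreau envelope of $g$.

*The proximal augmented Lagrangian flow.* For $\mu>0$ with $\mu\ge L_f-m_f$, the flow of [1] is

$$\dot x=-\nabla f(x)-T^T\nabla M_{\mu g}(Tx+\mu y),\qquad\dot y=\mu\big(\nabla M_{\mu g}(Tx+\mu y)-y\big).$$

Take the blocks $(\nabla f-m_fI)/\mu$ and $\mu\nabla M_{\mu g}$, with $D_0=\operatorname{diag}(\mu^2I,I)$ and $D_1=0$. Then

$$S^{-1}H(s)S^{-1}=\begin{bmatrix}I&0\\0&\frac{s}{s+\mu}I\end{bmatrix}+\frac1{\mu(s+m_f)}\begin{bmatrix}\mu I\\T\end{bmatrix}\begin{bmatrix}\mu I\\T\end{bmatrix}^T .$$

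The flow is $(\rho,\nu,1)$-certified with

$$\rho=\tfrac12\min\Big(m_f,\ \mu,\ \frac{\lambda_{\min}}{m_f+2\mu}\Big),\qquad\nu=m_f+3\mu+\frac{2\lambda_{\max}}{\mu}.$$

Conditions (C1) and (C3) are immediate. For (C2), note that $\operatorname{Re}\frac s{s+\mu}\ge-2\rho/\mu$ on the half-plane. This quantity is negative only if $\operatorname{Re}s<0$ and $|s|^2<\mu\rho$. In that region $\operatorname{Re}\frac1{s+m_f}\ge\frac1{m_f+\mu}$, so the Schur complement of the Hermitian part is at least

$$-\frac{2\rho}{\mu}+\frac{\lambda_{\min}}{\mu(m_f+2\mu)}\ge0 .$$

The optimistic and extragradient methods therefore satisfy (5) with steps of the same order as the bound $\alpha_1$ in [2, Theorem 3], now with an explicit rate.

*An accelerated flow.* Let

$$\varkappa=\sqrt{\frac{L_f\lambda_{\max}}{m_f\lambda_{\min}}},\qquad\mu_0=\frac{\lambda_{\min}}{3L_f},\qquad\mu=\varkappa\mu_0,$$

and

$$Z=\frac1{m_f}\begin{bmatrix}I\\T\end{bmatrix}\begin{bmatrix}I\\T\end{bmatrix}^T+\begin{bmatrix}\frac1{2L_f}I&0\\0&-\mu_0I\end{bmatrix}.$$

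The Schur complement of $Z$ is $TT^T/(m_f+2L_f)-\mu_0I$, so $Z\succeq0$. Consider

$$\dot\eta=-\eta-Zu,\qquad\dot x=2(\eta_1-x)+u_1/L_f,\qquad\dot y=\varkappa(u_2-y), \tag{19}$$

where $u_1=\nabla f(x)-m_fx$ and $u_2=\nabla M_{\mu g}(\eta_2+(\mu-\mu_0)y)$. Its equilibrium equations reduce to $\nabla f(x)+T^Ty=0$ and $y\in\partial g(Tx)$, the optimality conditions of (18).

Multiply the two block inputs by $\sqrt{L_f}$ and $1/\sqrt\mu$, and divide the block outputs by the same numbers. Take $\rho=1$, $D_0=\operatorname{diag}(0,I)$, and $D_1=\operatorname{diag}(I/2,0)$. Then $H(s)$ is congruent to

$$\frac Z{s+1}+\operatorname{diag}\Big(0,\ \mu\frac{s+1}{s+\varkappa}I\Big),$$

which satisfies (C2).

Use the state coordinates $(\sqrt{L_f/\varkappa}\,\eta_1,\ \eta_2/\sqrt\mu,\ \sqrt{\varkappa L_f}\,x,\ \sqrt\mu\,y)$, and let $\nu=c_0\varkappa$ with $c_0\ge2$. Then $\|A\|$, $\|BS^{-1}\|$, and $K$ are $O(\varkappa)$, while $\|SC\|=O(\sqrt{c_0})$. Thus, (C3) holds for a large absolute constant $c_0$.

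By Theorem 1(i), the optimistic method applied to (19) reaches relative accuracy $\epsilon$ in these coordinates after $O(\varkappa\log(\varkappa/\epsilon))$ iterations. Each iteration uses one gradient, one proximal step, and one product with each of $T$ and $T^T$. The leading factor $\varkappa$ is optimal [21] and has been attained by purpose-built single-loop algorithms [22]. Here it follows from the continuous-time certificate and a standard integrator.
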